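\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amsfonts,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\arcsinh}{arcsinh}
\DeclareMathOperator{\arccosh}{arccosh}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\K}{\mathcal K}

\begin{document}

\title{Two third order phase transitions in large $N$ lattice Yang-Mills theory on spheres with five or more plaquettes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We compute the large $N$ free energy of ${\rm U}(N)$ lattice gauge theory with Wilson's action on a sphere with $M\ge5$ plaquettes, also known as the closed chiral chain with $M$ links. Exact solutions were previously available for $M\le4$, where there is one phase transition. We prove that for every $M\ge5$ there are exactly two, both of third order. As $M\to\infty$ the first tends to the Gross-Witten-Wadia point of the planar lattice, while the second corresponds to the Douglas-Kazakov point of the continuum sphere. The two critical couplings, and the internal energy in the outer phases, are given by explicit series. In the intermediate phase the specific heat is a theta function expression in three parameters which obey explicit differential equations. The proof maps the model to a Coulomb gas of two species, which a wall can keep apart but which cannot touch each other when $M>4$.
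\end{abstract}

\section{Introduction}

\subsection{Background results}

Two third order phase transitions are known in two-dimensional ${\rm U}(N)$ gauge theory at large $N$. The first, due to Gross and Witten \cite{GW} and Wadia \cite{Wa}, occurs at $b=1/2$ for a single plaquette with Wilson's weight $e^{bN\Tr(U+U^\dagger)}$. The second, due to Douglas and Kazakov \cite{DK}, occurs in the continuum theory on a sphere of area $\pi^2$, when the density of the highest weight variables reaches its largest allowed value. Forrester, Majumdar and Schehr \cite{FMS} read the continuum partition function as a reunion probability of non-intersecting Brownian walkers, and pointed out that the same Tracy-Widom function describes the two critical regions. Both transitions have since been, or had already been, put on a rigorous footing \cite{Jo,LM,LW,DN}.

The two models are limits of one family. Put Wilson's weight on each face of a cell decomposition of the sphere with $M$ faces. The partition function depends only on $M$, and is equal to \cite{Ru,RCV}
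\begin{equation}\label{Z}
Z_{N,M}(b)=\int_{{\rm U}(N)^M}\prod_{k=1}^M e^{bN\Tr(U_kU_{k+1}^\dagger+U_{k+1}U_k^\dagger)}\,dU_k
=\sum_\lambda d_\lambda^2\Big(\frac{c_\lambda}{d_\lambda}\Big)^M .
\end{equation}
Here $U_{M+1}=U_1$, the measures are normalized Haar measures, $\lambda_1\ge\dots\ge\lambda_N$ are integers, $d_\lambda$ is the dimension of the representation $\lambda$, and
\begin{equation}\label{c}
c_\lambda=\det\big[I_{\lambda_i-i+j}(2bN)\big]_{i,j=1}^N ,
\end{equation}
with $I_\ell$ the modified Bessel function. The integral in \eqref{Z} is called the closed chiral chain.

By the Karlin-McGregor formula, $e^{-2bN^2}c_\lambda$ is the probability that $N$ continuous time random walkers, started on consecutive sites, are displaced by $\lambda$ without ever meeting. In particular $c_\lambda\ge0$. For $M=2$ the sum \eqref{Z} is thus a reunion probability, and in general it describes $M$ families of walkers which must end on the same sites. Letting $M\to\infty$ at fixed $b$ leads to the planar lattice. Letting $M\to\infty$ with $M/2b$ fixed leads to the continuum sphere of area $M/2b$.

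The case $M=2$ is the one-plaquette model at coupling $2b$. The large $N$ solutions for $M=3,4$ go back to 1981, to Brower, Rossi and Tan \cite{BRT} and Friedan \cite{Fr}. For $M=2,3,4$ there is one transition, at $b=1/4,\,1/3,\,\pi/8$ respectively. Longer chains, which include the gauge theory on a cube, have been studied by strong coupling expansions and approximate methods, see \cite{GS}, \cite[Appendix B]{BCO} and \cite[Section 5]{RCV}. To our knowledge none of them has been solved, even heuristically. The difficulty is that for $M>2$ the summand in \eqref{Z} is no longer a product of two determinants.

\subsection{Statement of problems and summary of new results}

We ask for the free energy
\[
F(b)=F_M(b)=\lim_{N\to\infty}\frac1{N^2}\log Z_{N,M}(b),\qquad b>0,
\]
and whether the lattice and continuum transitions are one transition seen in two limits. They are not. Throughout the paper $M\ge5$ is a fixed integer.

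\begin{theorem}\label{T1}
The limit $F$ exists and is twice continuously differentiable on $(0,\infty)$. There are couplings $0<b_1<b_2<\infty$, with $b_1<1/2$, such that $F$ is real analytic on $(0,b_1)$, $(b_1,b_2)$ and $(b_2,\infty)$. At each of $b_1,b_2$ the third derivative has finite one-sided limits, and $F'''(b_j+)<F'''(b_j-)$. As $M\to\infty$,
\begin{equation}\label{largeM}
b_1=\frac12-2^{1-M}(1+o(1)),\qquad b_2=\frac{M}{2\pi^2}+O(1).
\end{equation}
\end{theorem}

The outer phases are parametrized by a number $h>0$. Let $\wp$ be the Weierstrass function with periods $2h$ and $2\pi i$, and put
\[
u_m=\frac{M}{M+4\sinh^2mh},\qquad v_m=1-\frac{2\sinh 2mh}{M+4\sinh^2mh}.
\]

\begin{theorem}\label{T2}
(a) Strong coupling. Let $m$ run over $1,2,3,\dots$, put $\kappa^{-1}=1+2\sum u_m$, and let $h_1$ be the largest zero of
\begin{equation}\label{k1}
\frac{2h}{M}-\log2-\sum\frac{(-1)^mv_m}{m}.
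\end{equation}
Then $b=\kappa\exp(-2h/M+\sum v_m/m)$ is a decreasing bijection from $[h_1,\infty)$ onto $(0,b_1]$, and on this range
\[
\frac bM F'(b)=2b^2-\frac14+\kappa^2\Big(\sum mv_m-\wp(i\pi)+\frac1{12}\Big).
\]
(b) Weak coupling. Let $m$ run over $\frac12,\frac32,\frac52,\dots$, put $\kappa^{-1}=2\sum u_m$, and let $h_2$ be the largest zero of
\begin{equation}\label{k2}
\sum\frac{2u_m}{m}\cosh(mh)\sin(\pi m)-\pi .
\end{equation}
Then $b=\frac\kappa4\exp(\sum v_m/m)$ is an increasing bijection from $[h_2,\infty)$ onto $[b_2,\infty)$, and on this range
\[
\frac bM F'(b)=2b^2-\frac14+\kappa^2\Big(\sum mv_m-\wp(h+i\pi)-\frac1{24}\Big).
\]
\end{theorem}

Numerical evaluation of these series gives the following values.
\begin{center}
\begin{tabular}{c|ccc}
 & $M=5$ & $M=6$ (cube) & $M=8$ (octahedron)\\ \hline
$b_1$ & 0.437 & 0.467 & 0.492\\
$b_2$ & 0.438 & 0.479 & 0.566
\end{tabular}
\end{center}

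To describe all three phases at once, take real numbers $e_1<e_2<e_3$. Let $K,K'$ be the complete elliptic integrals with squared modulus $(e_2-e_1)/(e_3-e_1)$, and set
\begin{equation}\label{unif}
h=\frac{\pi K}{K'},\qquad \kappa=\frac{\pi\sqrt{e_3-e_1}}{K'},\qquad s(w)=\kappa^2\wp(w)+\frac{e_1+e_2+e_3}3 .
\end{equation}
Then $s(\omega_j)=e_j$ for $\omega_1=-i\pi$, $\omega_2=h-i\pi$, $\omega_3=h$. Define $\gamma>0$ by $2\cosh\gamma=M-2$, and with $q=e^{-2h}$ put
\[
\vartheta(w)=\sinh\frac w2\prod_{n\ge1}(1-q^ne^w)(1-q^ne^{-w}),\qquad
\K(w)=\frac{\vartheta'(0)\,\vartheta(w+\gamma)}{\vartheta(w)\,\vartheta(\gamma)} .
\]
A dot will denote the derivative with respect to $\tau=\log b$.

\begin{theorem}\label{T3}
There are continuous functions $e_1\le0\le e_2<e_3$ of $b$, with $e_1=0$ exactly for $b\le b_1$, $e_2=0$ exactly for $b\ge b_2$, and $2h>\gamma$, such that for all $b>0$
\begin{equation}\label{heat}
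\frac1M\ddot F=4b^2+s(\gamma)-\kappa^2\Big(\frac{\vartheta'(\gamma)}{\vartheta(\gamma)}\Big)^2 .
\end{equation}
Wherever $e_j\ne0$,
\begin{equation}\label{ode}
\dot e_j=\frac{4\kappa\,e_j\,\K'(\omega_j)}{2\kappa\,\K'(\omega_j)-\sqrt{1-4/M}\;\K(\omega_j)} .
\end{equation}
Give $\lambda$ a probability proportional to its term in \eqref{Z}, and put $\ell_i=\lambda_i-i+(N+1)/2$. As $N\to\infty$ through odd integers, the empirical measure of the $\ell_i/N$ converges weakly in probability to an even density $\rho\le1$ with support $[-\sqrt{e_3},\sqrt{e_3}]$. This density equals $1$ on $|x|<\sqrt{e_2}$ and on no other interval.
\end{theorem}

\noindent{\bf Summary of the method:} There are three steps.

$\bullet$ An exact formula turns $c_\lambda/d_\lambda$ into an integral over about $N/2$ charges on the imaginary axis. This gives a variational problem for two measures.

$\bullet$ For $M>4$ this problem is not concave. We prove uniqueness by passing from the particles $\ell_i$ to their holes and squaring the coordinate. All charges then repel, and one solution can be slid past another.

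$\bullet$ The two species lie on opposite sides of a wall at the origin. One of them leaves the wall at $b_1$, and the other reaches it at $b_2$. For $M>4$ they cannot be at the wall together, and this forces $b_1<b_2$.

\medskip
Several of the tools have precedents. Vector equilibrium problems with an auxiliary measure arise for Bessel weights, as functions of their argument, in \cite{KMW}, and in the two-matrix model in \cite{DKu}. Here the variable is the order of the Bessel function. The compactification we use is as in \cite{HK}, and the sliding argument is modelled on \cite{BN}. Elliptic functions with a multiplier solve the $O(n)$ model \cite{EK}, whose relevance to the related simplicial chiral models was noted in \cite{BCO}. Equations of the type \eqref{ode} are familiar from Whitham theory \cite{Kr}. The description of third order transitions by a gas leaving a wall is reviewed in \cite{MS}.

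The paper is organised as follows. Section 2 states the variational problem and Section 3 analyses its solution. Section 4 locates the two transitions and Section 5 computes the outer phases. The finite $N$ formula and its limit are derived in Appendices A and B.

\section{Correspondence between the lattice theory and a Coulomb gas}

Let $\Delta(y)=\prod_{j<k}(y_k-y_j)$. The starting point is the following identity, proved in Appendix A.

\begin{lemma}\label{Lexact}
Let $N=2n+1$ and $z=2bN$. Then
\begin{equation}\label{exact}
\frac{c_\lambda}{d_\lambda}=\frac{2^{n^2}\prod_{j<N}j!}{n!\,\pi^{2n}z^{n(n+1)}}\prod_{i=1}^NI_{\ell_i}(z)\,
\bigg|\int_{\mathbb R^n}\Delta(y)^2\prod_{j=1}^n\frac{\sinh(\pi y_j)\,dy_j}{|I_{iy_j}(z)|^2\prod_{k=1}^N(iy_j-\ell_k)}\bigg| .
\end{equation}
\end{lemma}

The integrand has constant phase when the set of the $\ell_i$ is symmetric about $0$. This will be enough, because the remaining factor $d_\lambda^2$ favours symmetric configurations.

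Put $g=2b$ and
\[
\eta(x)=\sqrt{x^2+g^2}-x\arcsinh\frac xg,\qquad V(y)=2\max_{0\le\varphi\le\pi/2}(g\sin\varphi-|y|\varphi).
\]
The function $V$ is nonnegative, vanishes for $|y|\ge g$, and equals $2\Re\eta(iy)-\pi|y|$. Regard $\hat{\mathbb R}=\mathbb R\cup\{\infty\}$ as a circle, with the chordal distance $[y,y']=|y-y'|/\sqrt{(1+y^2)(1+y'^2)}$. Let $\mu=\rho\,dx$ be a probability measure on $\mathbb R$ with $\rho\le1$ and $\int|\eta|\,d\mu<\infty$, and let $\nu$ be a measure of mass $1/2$ on $\hat{\mathbb R}$. Define
\begin{align}
P_\mu(y)&=\frac12\int\log\frac{x^2+y^2}{1+y^2}\,d\mu(x),\nonumber\\
S_b(\mu,\nu)&=\frac32+\iint\log|x-x'|\,d\mu\,d\mu\nonumber\\
&\quad+M\Big(-\frac34-\frac{\log b}4+\int\eta\,d\mu+\iint\log[y,y']\,d\nu\,d\nu-\int(P_\mu+V)\,d\nu\Big).\label{S}
\end{align}

\begin{proposition}\label{Pvar}
The limit $F(b)$ exists and equals $\max S_b$. The maximum is attained, and in every maximizing pair both measures are even. If the maximizer $(\mu,\nu)$ is unique, then it depends weakly continuously on $b$, and for odd $N$ the empirical measure of the $\ell_i/N$ converges to $\mu$ in probability.
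\end{proposition}

The proof is in Appendix B. The quadratic part of $-S_b$ has the interaction matrix $\left(\begin{smallmatrix}1&-M/2\\-M/2&M\end{smallmatrix}\right)$, which is indefinite for $M>4$. Uniqueness therefore does not follow from the usual convexity argument.

\section{The equilibrium configuration}

\subsection{The supports}

Let $(\mu,\nu)$ be any maximizer, and put
\begin{align*}
W(x)&=\int\log\frac{|x-iy|^2}{1+y^2}\,d\nu(y)-\int\log|x-t|\,d\mu(t),\\
U(x)&=2\int\log|x-t|\,d\mu(t)+M\Re\eta(x)-\frac M2\int\log\frac{|x-iy|^2}{1+y^2}\,d\nu(y).
\end{align*}
The measure $\nu$ is the equilibrium measure of a circle in a continuous external field. Such a measure is unique, its potential is continuous, and its variational conditions hold at every point \cite[Chapter I]{ST}. So $U$ and $W$ are continuous, and for some constant $l'$
\begin{equation}\label{ELnu}
W(iy)-V(y)\le l'\ \text{ for all }y,\qquad\text{with equality on }\supp\nu .
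\end{equation}
Moving a little mass from $\supp\mu$ to $\supp(dx-\mu)$ cannot increase $S_b$. Hence for some constant $l$
\begin{equation}\label{ELmu}
U\ge l\ \text{ on }\supp\mu,\qquad U\le l\ \text{ on }\supp(dx-\mu).
\end{equation}
Since $U\to-\infty$ on the real line, $\mu$ has compact support. It follows that $W$ is continuous on the whole Riemann sphere.

Introduce
\[
G(x)=\int\frac{d\mu(t)}{x-t},\qquad H(x)=\int\frac{d\nu(y)}{x-iy},\qquad A(x)=\arcsinh\frac xg+H(x).
\]
We now pass to the variable $s=x^2$. Let $\alpha$ be the image under $x\mapsto x^2$ of the hole density $(1-\rho(x))\,dx$ on $x>0$. Let $\beta$ be the image under $y\mapsto-y^2$ of the measure $\nu+\pi^{-1}\arccosh(y/g)1_{y>g}\,dy$ on $y>0$. Write $C_\alpha(s)=\int d\alpha(t)/(s-t)$, and similarly $C_\beta$. For $x$ in the first quadrant, Poisson's formula for $\arcsinh$ and the identity $\int_0^\infty 2x\,dt/(x^2-t^2)=-i\pi$ give
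\begin{equation}\label{CG}
2xC_\alpha(s)=-i\pi-G(x),\qquad 2xC_\beta(s)=A(x).
\end{equation}
The forces on the two species are
\[
f_\alpha=2C_\alpha+MC_\beta,\qquad f_\beta=C_\alpha+2C_\beta .
\]
Both have negative imaginary part in the upper half plane, and both decrease strictly on real intervals free of charge. Let $L_\alpha,L_\beta$ be the real parts of their primitives. By \eqref{CG} these are continuous, and with a suitable choice of constants
\[
L_\alpha(x^2)=-U(x),\qquad L_\beta(-y^2)=W(iy)-V(y)\qquad(x,y\text{ real}).
\]
We also use
\[
\Pi(s)=x\,(MA-2G)=2M\int\frac{s\,d\beta(t)}{s-t}-4\int_0^\infty\frac{s\,\rho(t)\,dt}{s-t^2}.
\]
This function has positive imaginary part in the upper half plane. For $x>0$ outside $\supp\mu$ it equals $-xU'(x)$ and is strictly increasing.

\begin{lemma}\label{Lsupp}
There are numbers $-g^2\le e_1\le0\le e_2<e_3$ such that
\[
\supp\beta=(-\infty,e_1],\qquad\supp\alpha=[e_2,\infty),\qquad\supp\mu=[-\sqrt{e_3},\sqrt{e_3}].
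\]
The function $L_\beta$ is constant on $J_\beta=(-\infty,e_1]$, the function $L_\alpha$ is constant on $J_\alpha=[e_2,e_3]$, and $\Pi>0$ on $(e_3,\infty)$.
\end{lemma}

\begin{proof}
On each component of the complement of $i\supp\nu$, the function $W$ is superharmonic and not harmonic. On $i\supp\nu$ it is at least $l'$. So $W>l'$ off $i\supp\nu$, and \eqref{ELnu} shows that $\supp\nu$ contains $\{|y|\ge g\}$. Hence $\supp\beta$ is the image of $\supp\nu$.

On an interval free of charge, $L_\alpha$ and $L_\beta$ are strictly concave. In a bounded gap of $\supp\beta$, by \eqref{ELnu}, $L_\beta$ would be largest at both ends, which is impossible. In a bounded gap of $\supp\alpha$ we have $\rho=1$. Then \eqref{ELmu} gives $L_\alpha=-l$ at both ends and $L_\alpha\le-l$ inside, which is again impossible.

For $x>0$ outside $\supp\mu$, the function $U$ is strictly concave in $\log x$, and $U\le l$, with equality at the ends of the gap that lie in $\supp\mu$. This excludes gaps $(x_1,x_2)$ with $x_1>0$. It also excludes a gap $(0,x_2)$, because a concave function of $\log x$ which stays bounded as $x\to0$ is decreasing. For $x>\sqrt{e_3}$ the same concavity gives $U'<0$, that is $\Pi>0$.

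Finally, $e_2=e_3$ would make $\mu$ uniform on $[-\frac12,\frac12]$. Then $G(x)\to+\infty$ as $x\downarrow\frac12$, contradicting $\Pi>0$.
\end{proof}

We call $J_\alpha$ and $J_\beta$ the bands. By Schwarz reflection, $f_\alpha$ continues analytically across the interior of $J_\alpha$ and is purely imaginary there. The same holds for $f_\beta$ on $J_\beta$. So $C_\alpha$ and $C_\beta$ continue across the interiors of both bands.

Label the charges of $\alpha$ by the mass $u\ge0$ to their left, and those of $\beta$ by the mass $v\ge0$ to their right. Their positions $X(u)$ and $T(v)$ are continuous functions. Since $0\le\rho\le1$ and $\mu$ has mass one, we have $e_2\le\frac14\le e_3$ and
\begin{equation}\label{quant}
(u+\sqrt{e_2})^2\le X(u)\le(u+\tfrac12)^2,
\end{equation}
with equality on the right exactly when $X(u)\ge e_3$.

\subsection{The two species cannot touch}

When $e_1<e_2$, the function $s(w)$ in \eqref{unif} maps the rectangle
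\[
w=\xi-i\varphi,\qquad 0<\xi<h,\quad 0<\varphi<\pi,
\]
conformally onto the upper half plane. The sides $\xi=0$ and $\xi=h$ go to $J_\beta$ and $J_\alpha$, and the side $\varphi=0$ goes to $(e_3,\infty)$. Near $w=0$ we have $x\sim\kappa/w$. The next lemma is where the threshold $M=4$ appears.

\begin{lemma}\label{Lgap}
We have $e_1<e_2$ and $4\cosh^2h>M$, that is $2h>\gamma$. Consequently $e_2-e_1\ge\theta\,(e_3-e_1)\ge\theta/4$, with $\theta>0$ depending only on $M$.
\end{lemma}

\begin{proof}
Take disjoint closed intervals $J'_\beta\subset J_\beta$ and $J'_\alpha\subset J_\alpha$. Map the upper half plane to a rectangle $0<\xi<h'$, $0<\varphi<\pi$, so that they become the sides $\xi=0$ and $\xi=h'$. The functions $Y_\alpha=-\Im C_\alpha$ and $Y_\beta=-\Im C_\beta$ are positive and harmonic. The band conditions and the Cauchy-Riemann equations give
\[
Y_\alpha=\partial_\xi(Y_\alpha+2Y_\beta)=0\ \text{ at }\xi=0,\qquad
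Y_\beta=\partial_\xi(2Y_\alpha+MY_\beta)=0\ \text{ at }\xi=h'.
\]
Fix a small $\delta>0$, put $\sigma=\pi/(\pi-2\delta)$, and let
\[
y_\alpha(\xi)=\int_\delta^{\pi-\delta}Y_\alpha\sin\sigma(\varphi-\delta)\,d\varphi ,
\]
with $y_\beta$ defined likewise. Integration by parts gives $y_\alpha''-\sigma^2y_\alpha\le-Y_\alpha(\xi,\delta)$ and $y_\beta''-\sigma^2y_\beta\le0$. Integrate these inequalities against $\cosh\sigma(h'-\xi)$ and $\cosh\sigma\xi$ respectively. With $c=\cosh\sigma h'$, $Q=-y_\beta'(h')\ge0$ and $I=\int_0^{h'}Y_\alpha(\xi,\delta)\,d\xi>0$, we get
\[
y_\alpha'(h')\le c\,y_\alpha'(0)-I,\qquad -y_\beta'(0)\le cQ .
\]
The boundary conditions say that $y_\alpha'(0)=-2y_\beta'(0)$ and $MQ=2y_\alpha'(h')$. Therefore
\begin{equation}\label{PF}
(4c^2-M)\,Q\ge2I>0 .
\end{equation}
If $e_1=e_2$, we could make $h'$ arbitrarily small, and \eqref{PF} would contradict $M>4$. So $e_1<e_2$ and we may take the full bands.

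Now let $\delta\to0$. The number $Q$ stays bounded, since $C_\beta$ is analytic near $J_\alpha$. By Fatou's lemma $I$ stays away from zero, since $Y_\alpha=\pi/2x$ on the side $\varphi=0$. Hence $4\cosh^2h>M$. The last claim holds because $h$ tends to $0$ with the modulus in \eqref{unif}.
\end{proof}

\subsection{Behaviour at the edges}

Put $f_1=f_\beta$, $f_2=f_\alpha$, $f_3=\Pi/2s=f_\alpha+i\pi/x$, and use the local coordinates
\[
t_1=\sqrt{s-e_1},\qquad t_2=\sqrt{e_2-s},\qquad t_3=\sqrt{s-e_3},
\]
which have positive real part off the bands.

\begin{lemma}\label{Ledge}
Near $e_j$ we have $f_j=\psi_j(s)/t_j$ with $\psi_j$ real analytic. The numbers $k_j=\psi_j(e_j)$ satisfy
\begin{equation}\label{compl}
k_1\ge0\ge k_2,\qquad k_1e_1=k_2e_2=k_3=0 .
\end{equation}
If $k_j=0$ then $\psi_j'(e_j)\ne0$, and $\psi_j'(e_j)<0$ when $j=1,2$. For large $x$ with $\Re x>0$ there is a convergent expansion in powers of $1/s$,
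\begin{equation}\label{inf}
A-\tfrac12G=\log\frac xb+\frac as+O(s^{-2}).
\end{equation}
\end{lemma}

\begin{proof}
The potentials $L_\beta$, $L_\alpha$ and $-U$ belong to $j=1,2,3$ respectively. As a function of $t_j$, each is harmonic in a half disc, continuous up to its diameter, constant there, and invariant under complex conjugation. By reflection it is a constant plus the real part of a real odd power series in $t_j$. Differentiating gives $f_j=\psi_j/t_j$. The same argument applied to $W$, in the coordinate $1/x$, shows that $2H-G$ is a power series in $1/s$ without constant term. This gives \eqref{inf}.

The signs of $\Im f_\beta$, $\Im f_\alpha$ and $\Im\Pi$ give $k_1\ge0$, $k_2\le0$ and $k_3\le0$. The opposite inequalities follow from \eqref{ELnu} if $e_1<0$, from \eqref{ELmu} if $e_2>0$, and from $\Pi>0$ on $(e_3,\infty)$.

If $\psi_j$ had a multiple zero at $e_j$, the argument of $f_j$ would change by nearly $3\pi/2$ or more along a small upper half circle. The same signs of the imaginary parts forbid this. They also fix the sign of $\psi_j'(e_j)$ when $k_j=0$.
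\end{proof}

Thus $k_j\ne0$ means that the species presses against the wall at $s=0$, with an inverse square root density. If $k_j=0$, its density vanishes like a square root at $e_j$, for $j=1,2$.

\subsection{Uniqueness and continuity}

\begin{lemma}\label{Luniq}
The maximizer of $S_b$ is unique.
\end{lemma}

\begin{proof}
Take two maximizers, and mark the second by tildes. By \eqref{quant}, $\tilde X=X$ for large $u$. By \eqref{inf}, $\nu$ has density $O(y^{-2})$ at infinity, so
\[
\beta([-y^2,0])=\frac1\pi\int_g^y\arccosh\frac tg\,dt+\frac14+O(1/y),
\]
and likewise for $\tilde\beta$. Hence $\tilde T(v)-T(v)\to0$ as $v\to\infty$.

Suppose that $\delta=\max\{\sup(\tilde X-X),\sup(\tilde T-T)\}$ is positive. It is then attained. Translate the first configuration to the right by $\delta$. Let $n_\alpha(t)$ be the measure of the set $\{u:\tilde X(u)\le t<X(u)+\delta\}$, and define $n_\beta$ likewise. These are nonnegative differences of distribution functions, $n_\alpha$ is not identically zero, and
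\begin{equation}\label{slide}
\tilde C_\alpha(s)-C_\alpha(s-\delta)=-\int\frac{n_\alpha(t)\,dt}{(s-t)^2},\qquad
\tilde C_\beta(s)-C_\beta(s-\delta)=-\int\frac{n_\beta(t)\,dt}{(s-t)^2}.
\end{equation}

Assume first that there is a contact point $s_0=\tilde X(u)=X(u)+\delta$. Then $X(u)<(u+\frac12)^2$, so $s_0-\delta\in[e_2,e_3)$. Also $n_\beta$ vanishes near $s_0$, since $e_1+\delta<s_0$. We claim that
\begin{equation}\label{contact}
n_\alpha(t)=O(|t-s_0|^{3/2}),\qquad\Re f_\alpha(s_0-\delta)=0,\qquad\Re\tilde f_\alpha(s_0)\ge0 .
\end{equation}
If $u>0$, both densities are H\"older continuous of exponent $\frac12$ near the contact, and $n_\alpha$ has a minimum equal to zero there. The statements about the forces follow from Lemma \ref{Lsupp}. If $u=0$, then $\tilde e_2=e_2+\delta>0$, so $\tilde k_2=0$. The inequality $n_\alpha\ge0$ gives $\alpha([e_2,e_2+t])\le\tilde\alpha([\tilde e_2,\tilde e_2+t])=O(t^{3/2})$. So $k_2=0$ as well, and \eqref{contact} follows.

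Put $s=s_0+i\varepsilon$ in \eqref{slide} and let $\varepsilon\to0$. Dominated convergence gives
\[
\Re\tilde f_\alpha(s_0)-\Re f_\alpha(s_0-\delta)=-\int\frac{2n_\alpha(t)+Mn_\beta(t)}{(s_0-t)^2}\,dt<0,
\]
which contradicts \eqref{contact}.

Assume next that $s_0=\tilde T(v)=T(v)+\delta$. Then $n_\alpha$ vanishes near $s_0$, since $s_0<\tilde e_2$. If $v>0$, the points $s_0$ and $s_0-\delta$ are interior to their bands. If $v=0$, then $e_1=\tilde e_1-\delta<0$, so $k_1=0$, and $n_\beta\ge0$ forces $\tilde k_1=0$. In both cases $n_\beta=O(|t-s_0|^{3/2})$ and $\Re\tilde f_\beta(s_0)=\Re f_\beta(s_0-\delta)=0$. Now \eqref{slide} gives the same contradiction.

So $\tilde X\le X$ and $\tilde T\le T$. Exchanging the two maximizers gives equality.
\end{proof}

\begin{lemma}\label{Lcont}
The edges $e_j$ are continuous in $b$, and so are the functions $\psi_j$, uniformly on small discs about the edges. For almost every $b$,
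\begin{equation}\label{Fdot}
\dot F=M\big(2b^2-\tfrac14-2a\big).
\end{equation}
\end{lemma}

\begin{proof}
Let $b_n\to b$. By Proposition \ref{Pvar}, the Cauchy transforms converge locally uniformly in the upper half plane. The edges are bounded by Lemmas \ref{Lsupp} and \ref{Lgap}, so along a subsequence they converge to numbers $e_j^*$ with $e_1^*<e_2^*$. Weak convergence gives $e_1\le e_1^*$, $e_2^*\le e_2$ and $e_3\le e_3^*$.

The continuations of the functions $f_\beta$ across their bands, defined by $f(\bar s)=-\overline{f(s)}$, take values in the lower half plane. They therefore form a normal family, and in the limit $\Re f_\beta=0$ on $(-\infty,e_1^*)$. In the same way $\Re f_\alpha=0$ on $(e_2^*,e_3^*)$. But both forces are strictly decreasing on $(e_1,e_2)$, and $\Re f_\alpha>0$ on $(e_3,\infty)$. So $e_j^*=e_j$. Normality also gives uniform convergence of $t_jf_j$ on a small circle about $e_j$, and hence inside it.

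The function $F$ is convex, and $F(b')\ge S_{b'}(\mu,\nu)$ with equality at $b'=b$. So wherever $F$ is differentiable,
\[
\dot F=b\,\partial_bS_b=M\Big(-\frac14+\int\sqrt{x^2+g^2}\,d\mu-2\int_{|y|<g}\sqrt{g^2-y^2}\,d\nu\Big).
\]
Consider $\sqrt{x^2+g^2}\,(G-2H)$, with the root cut along $\{iy:|y|\ge g\}$. Both factors change sign across these cuts, and the product is bounded near $\pm ig$. So the product is analytic off $\supp\mu\cup[-ig,ig]$, and by \eqref{inf} it behaves like $2(b^2-a)/x$ at infinity. By Cauchy's theorem, the difference of the two integrals above is $2(b^2-a)$.
\end{proof}

\section{The two phase transitions}

\subsection{A bilinear identity}

Consider pairs of functions $D=(D_\alpha,D_\beta)$ of $s$. On $J_\beta$ we call $D_\alpha$ the even component and $D_\alpha+2D_\beta$ the odd one. On $J_\alpha$ the even component is $D_\beta$ and the odd one is $2D_\alpha+MD_\beta$. A pair is \emph{admissible} if, outside three small discs about the edges, it is analytic off the bands, and across each band its even component is continuous while its odd component changes sign. The bilinear form
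\begin{align*}
\langle D,E\rangle&=\tfrac M2(D_\alpha+2D_\beta)(E_\alpha+2E_\beta)+(2-\tfrac M2)D_\alpha E_\alpha\\
&=\tfrac12(2D_\alpha+MD_\beta)(2E_\alpha+ME_\beta)+(2M-\tfrac{M^2}2)D_\beta E_\beta
\end{align*}
of two admissible pairs has no jump across either band. Hence:
\begin{quote}
$(*)$ \ The coefficient of $1/s$ in $\langle D,E\rangle$ at infinity equals the sum of the integrals $\frac1{2\pi i}\oint\langle D,E\rangle\,ds$ around the three discs.
\end{quote}
In each use of $(*)$ the even components will be analytic in the discs, so only the odd components contribute there. We put $(\epsilon_1,\epsilon_2,\epsilon_3)=(M,-1,1)$. These numbers combine the weights in $\langle\cdot,\cdot\rangle$ with the signs in $t_j^2=\pm(s-e_j)$.

Admissible pairs can be built from $\K$. Since $0<\gamma<2h$, we have $\vartheta(\gamma)>0$. The function $\K$ has simple poles at the periods, with residue $1$ at the origin, and
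\[
\K(w+2\pi i)=\K(w),\qquad \K(w+2h)=e^\gamma\K(w).
\]
For real $t$, the product formula shows that $\K(t+i\pi)>0$ and that $(\log\vartheta)''(t+i\pi)=\sum_{n\in\mathbb Z}\frac14\cosh^{-2}(t/2-nh)>0$. As $(\log\K)'(w)=(\log\vartheta)'(w+\gamma)-(\log\vartheta)'(w)$, it follows that
\begin{equation}\label{Kpos}
\K'(\pm\omega_1)>0,\qquad\K'(\pm\omega_2)>0 .
\end{equation}

Let $p=e^\gamma/(1+e^\gamma)$, so that $p(1-p)=1/M$ and $2p-1=\sqrt{1-4/M}$. Put $\omega_0=0$. For $j=0,1,2,3$ take $\Phi(w)=\K(w-\omega_j)$, and define a pair $E^j$ by
\[
E_\beta+pE_\alpha=\Phi(w),\qquad E_\beta+(1-p)E_\alpha=-\Phi(-w),\qquad 0<\Re w<h .
\]
Crossing $J_\beta$ replaces $w$ by $-w$, and crossing $J_\alpha$ replaces $w$ by $2h-w$. The components are
\begin{align*}
E_\alpha&=\frac{\Phi(w)+\Phi(-w)}{2p-1},& E_\alpha+2E_\beta&=\Phi(w)-\Phi(-w),\\
E_\beta&=-\frac{(1-p)\,[\Phi(w)+\Phi(2h-w)]}{2p-1},& 2E_\alpha+ME_\beta&=\frac{\Phi(w)-\Phi(2h-w)}p ,
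\end{align*}
so $E^j$ is admissible.

Near $e_i$ the odd component of $E^j$ is $\chi(s)/t_i$ with $\chi$ analytic, and $\chi(e_i)=0$ unless $i=j$. For $i=j$ write $\chi_j=\chi(e_j)\ne0$. In the gap $(e_1,e_2)$ we have $w-\omega_1>0>w-\omega_2$, so
\begin{equation}\label{chipos}
\epsilon_1\chi_1>0,\qquad\epsilon_2\chi_2>0 .
\end{equation}
At infinity, for $j=1,2,3$,
\[
E_\alpha+2E_\beta=\frac{2\kappa\K'(-\omega_j)}x+O(x^{-3}),\qquad E_\alpha=\frac{2\K(-\omega_j)}{2p-1}+O(x^{-2}).
\]

\subsection{Motion of the edges}

Fix $b$, and let $\tilde b\to b$. Write $\Delta$ for the increment of a quantity, for instance $\Delta e_j=\tilde e_j-e_j$. The pair $D=(\Delta C_\alpha,\Delta C_\beta)$ is admissible, because the jumps across $(e_3,\infty)$ cancel. By \eqref{CG} and \eqref{inf}, at infinity
\begin{equation}\label{Dinf}
D_\alpha+2D_\beta=\frac1x\Big(-\Delta\tau+\frac{\Delta a}s+O(s^{-2})\Big),\qquad D_\alpha=O(s^{-2}).
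\end{equation}
On the circle about $e_i$ the odd component of $D$ is $\tilde\psi_i/\tilde t_i-\psi_i/t_i$, and
\[
\frac{t_i}{\tilde t_i}=1+\frac{\Delta e_i}{2(s-e_i)}+O(\Delta e_i^2),\qquad
\tilde\psi_i(e_i)=\tilde k_i-\psi_i'(e_i)\Delta e_i+o(|\Delta e_i|),
\]
by Lemma \ref{Lcont}. Paired with an odd component $\chi/t_i$, this circle therefore contributes
\begin{equation}\label{circle}
\frac{\epsilon_i}2\Big[\chi(e_i)\Big(\Delta k_i-\frac12\psi_i'(e_i)\Delta e_i\Big)+\frac12\chi'(e_i)\,k_i\Delta e_i\Big]+o(|\Delta e_i|).
\end{equation}
Moreover $k_i\Delta e_i=0$ for $\tilde b$ near $b$. Indeed, if $k_i\ne0$ then $\tilde k_i\ne0$, and both edges are at the origin. Applying $(*)$ to $D$ and $E^j$, we obtain for $j=1,2,3$
\begin{equation}\label{master}
\epsilon_j\chi_j\Big(\Delta k_j-\frac12\psi_j'(e_j)\Delta e_j\Big)=-2M\kappa\,\K'(-\omega_j)\,\Delta\tau+o(|\Delta e|).
\end{equation}

For $j=1,2$, condition \eqref{compl} shows that $k_j$ and $e_j$ are nondecreasing functions of their sum. So $\Delta k_j$ and $\Delta e_j$ never have opposite signs. Also, either $\Delta e_j=0$ or $\psi_j'(e_j)<0$. For $j=3$ we have $\Delta k_3=0$ and $\psi_3'(e_3)\ne0$. Hence \eqref{master} gives $|\Delta e|=O(|\Delta\tau|)$. Together with \eqref{Kpos} and \eqref{chipos}, it then gives $\Delta(k_j+e_j)/\Delta\tau<0$ for $j=1,2$ and $\tilde b$ near $b$. Since $b$ was arbitrary,
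\begin{equation}\label{mono}
k_1+e_1\ \text{ and }\ k_2+e_2\ \text{ are strictly decreasing functions of }b .
\end{equation}

\begin{lemma}\label{Lphases}
There are $0<b_1<b_2<\infty$, with $b_1<1/2$, such that $k_j+e_j$ vanishes at $b_j$. Thus
\[
\begin{array}{ll}
k_1>0,\quad e_1=0<e_2,\quad k_2=0 &\text{ for } b<b_1,\\
k_1=0,\quad e_1<0<e_2,\quad k_2=0 &\text{ for } b_1<b<b_2,\\
k_1=0,\quad e_1<0=e_2,\quad k_2<0 &\text{ for } b>b_2 .
\end{array}
\]
\end{lemma}

\begin{proof}
We have
\[
\sqrt{s-e_1}\,f_\beta(s)=k_1+(s-e_1)\int_0^\infty\frac{du}{(s-X(u))\sqrt{X(u)-e_1}} ,
\]
because the difference of the two sides is entire, is $O(\log|s|)$, and vanishes at $e_1$. Put $s=-y^2$ and let $y\to\infty$. By \eqref{inf},
\[
\log\frac yb=k_1+\int_0^\infty\frac{y^2\,du}{(y^2+X(u))\sqrt{X(u)-e_1}}+o(1).
\]
The integrand decreases with $X$. For $X=(u+c)^2$ the integral is $\log[2y/(c+\sqrt{c^2-e_1})]+o(1)$. So \eqref{quant}, whose upper bound is strict for small $u$, yields
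\begin{equation}\label{twosided}
\sqrt{e_2-e_1}\le2b\,e^{k_1}<\tfrac12+\sqrt{\tfrac14-e_1}.
\end{equation}
By Lemma \ref{Lgap}, the first inequality forces $k_1>0$ for small $b$. The second forces $e_1<0$ for $b\ge1/2$. So $k_1+e_1$ vanishes at some $b_1\in(0,1/2)$. At that point $e_1=0$, and therefore $e_2>0$ by Lemma \ref{Lgap}.

As $b\to\infty$, \eqref{twosided} gives $e_1\to-\infty$, and so
\[
C_\beta(e_2)\le C_\beta(0)\le\frac1{2g}+\frac1{4|e_1|}\to0 .
\]
On the other hand, $k_2=0$ implies $f_\alpha(e_2)=0$, and then \eqref{quant} gives
\[
MC_\beta(e_2)=2\int_0^\infty\frac{du}{X(u)-e_2}\ge4 .
\]
So $k_2<0$ for large $b$, and $k_2+e_2$ vanishes at some $b_2>b_1$. The table follows from \eqref{compl} and \eqref{mono}.
\end{proof}

On any open interval of couplings where $k_j=0$, relation \eqref{master} shows that $e_j$ is differentiable, with
\begin{equation}\label{edot}
\dot e_j=\frac{4M\kappa\,\K'(-\omega_j)}{\epsilon_j\chi_j\,\psi_j'(e_j)} .
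\end{equation}
The right side is continuous up to and including the ends $b_1$, $b_2$ of such an interval. It is strictly negative there for $j=1,2$.

It remains to eliminate $\psi_j'(e_j)$. The pair
\[
D^*=(2+4s\,\partial_s)(C_\alpha,C_\beta)=(-G'(x),A'(x))
\]
is admissible. By \eqref{compl}, its odd component near $e_i$ is $\psi_i^*(s)/t_i$, with $\psi_i^*$ analytic and $\psi_i^*(e_i)=2e_i\psi_i'(e_i)$. At infinity $D^*_\alpha\sim1/s$ and $D_\alpha^*+2D_\beta^*\sim2/x$. Apply $(*)$ to $D^*$ and $E^j$, and use $4-M=-M(2p-1)^2$. This gives
\begin{equation}\label{scale}
\epsilon_j\chi_j\,e_j\psi_j'(e_j)=M\big[2\kappa\,\K'(-\omega_j)-(2p-1)\K(-\omega_j)\big].
\end{equation}
When $e_j\ne0$ the left side is not zero. Since $\K'/\K$ is elliptic, \eqref{edot} and \eqref{scale} give \eqref{ode}.

In each of the three open phases the nonzero edges thus solve a system of differential equations with analytic right side, while any remaining edge stays at $0$. So the edges are real analytic in each phase.

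\subsection{The specific heat and its singularities}

Let $E=\frac\kappa2E^0$. The elliptic function $\K(w)\K(-w)$ equals $\wp(\gamma)-\wp(w)$, as one sees from its poles and zeros. With $\zeta=\vartheta'(\gamma)/\vartheta(\gamma)$, this gives
\[
\K(w)=\frac1w+\zeta+\frac{\zeta^2-\wp(\gamma)}2\,w+O(w^2).
\]
Hence, at infinity, $E_\alpha$ is analytic and
\[
E_\alpha+2E_\beta=x\Big(1+\frac Bs+O(s^{-2})\Big),\qquad B=\frac{\kappa^2\zeta^2-s(\gamma)}2 .
\]
Apply $(*)$ to $D$ and $E$. Now $\chi(e_i)=0$ at all three edges, so \eqref{Dinf} and \eqref{circle} give $\Delta a-B\Delta\tau=o(|\Delta\tau|)$. Thus $\dot a=B$ for every $b$.

It follows that \eqref{Fdot} holds everywhere, that $F$ is twice continuously differentiable, and that $\ddot F=M(4b^2-2B)$. This is \eqref{heat}. As $B$ is an analytic function of $(e_1,e_2,e_3)$, the free energy is analytic in each phase. Together with Proposition \ref{Pvar} and Lemmas \ref{Lsupp}, \ref{Lgap} and \ref{Lphases}, this proves Theorem \ref{T3}.

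For the third derivative we need $\partial B/\partial e_j$. Near $e_j$ the odd component of $E$ is $c_jt_j+O(t_j^3)$. Here $c_j$ is real and is a nonzero multiple of $\K'(\omega_j)$, so $c_1c_2\ne0$ by \eqref{Kpos}. Apply $(*)$ to the admissible pairs $\partial E/\partial e_j$, taken at fixed $s$, and $\partial E/\partial s$. The coefficient at infinity is $\frac M4\partial B/\partial e_j$. Only the disc about $e_j$ contributes, and it gives $-\epsilon_jc_j^2/8$. Therefore $\partial B/\partial e_j=-\epsilon_jc_j^2/2M$, and away from $b_1,b_2$
\begin{equation}\label{third}
\dddot F=8Mb^2+Mc_1^2\,\dot e_1-c_2^2\,\dot e_2+c_3^2\,\dot e_3 .
\end{equation}
By \eqref{edot}, the only discontinuity at $b_1$ is that of $\dot e_1$, which jumps from $0$ to a finite negative value. The only one at $b_2$ is that of $\dot e_2$, which jumps from a finite negative value to $0$. In both cases \eqref{third} jumps downwards. This proves Theorem \ref{T1}, apart from \eqref{largeM}.

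\section{The strong and weak coupling phases}

\subsection{Solution by Fourier series}

Suppose $b\le b_1$ or $b\ge b_2$, so that $e_1=0$ or $e_2=0$. Regard $G$ and $A$ as functions on the rectangle, which corresponds to the first quadrant of $x$. By Lemma \ref{Ledge} they are bounded, except for the logarithm in $A$ at $w=0$. Both are real on the side $\varphi=0$. On the vertical sides,
\begin{align*}
\Re G=0,\quad\Im(2A-G)&=\pi\qquad(\xi=0),\\
\Im A=0,\quad\Re(2G-MA)&=0\qquad(\xi=h).
\end{align*}
On the side $\varphi=\pi$ the two cases differ. At strong coupling this side is $0<x<\sqrt{e_2}$, where $\Im G=-\pi$ and $A$ is real. At weak coupling it lies on the imaginary $x$ axis, and both functions are imaginary.

By reflection, $G$ is odd in $w$ and $A$ is even about $w=h$. Under $w\mapsto w+2\pi i$, the functions $G-w$ and $A$ are periodic at strong coupling, while $G$ and $A$ are antiperiodic at weak coupling. So
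\[
G=G_0w+\sum G_m\sinh mw,\qquad A=A_0+\sum A_m\cosh m(h-w),
\]
with $m$ as in Theorem \ref{T2}. At strong coupling $G_0=1$, and at weak coupling $G_0=A_0=0$. In both cases $\pi-G_0\varphi=\sum\frac2m\sin m\varphi$ on $(0,\pi)$. The two remaining boundary conditions therefore read
\[
2hG_0=MA_0,\qquad2G_m\sinh mh=MA_m,\qquad2A_m\sinh mh+G_m=\frac2m .
\]
Hence $G_m=2u_m/m$ and $A_m\cosh mh=(1-v_m)/m$. Summing $\sum e^{-mw}/m$, we find
\begin{equation}\label{AG}
A-\tfrac12G=-\sum\frac{v_m}m\cosh mw+
\begin{cases}2h/M-\log(2\sinh\frac w2),&b\le b_1,\\[2pt]-\log\tanh\frac w4,&b\ge b_2 .\end{cases}
\end{equation}

The condition $G\sim1/x\sim w/\kappa$ gives the stated values of $\kappa$. Let $\omega$ be the corner at which $s=0$. Then $s=\kappa^2(\wp(w)-\wp(\omega))$, so $\log x=\log(\kappa/w)-\frac12\wp(\omega)w^2+O(w^4)$. Compare \eqref{AG} with \eqref{inf}. The constant terms give the stated formulas for $b$. The terms in $w^2$ give
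\[
-\frac{2a}{\kappa^2}=\sum mv_m-\wp(\omega)+\begin{cases}1/12,&b\le b_1,\\-1/24,&b\ge b_2,\end{cases}
\]
and \eqref{Fdot} then gives the formulas for $F'$.

\subsection{The critical couplings}

At strong coupling, $k_1=\lim_{x\to0}xf_\beta=\Re(A-\frac12G)|_{w=-i\pi}$, which is \eqref{k1}. At weak coupling, $k_2=\lim_{x\to0}(-ixf_\alpha)=iG|_{w=h-i\pi}-\pi$, which is \eqref{k2}.

On $(0,b_1]$ the function $h(b)$ is continuous. It is injective, since $b$ is a function of $h$. That function is continuous and positive on $[\gamma/2,\infty)$, so $h\to\infty$ as $b\to0$. Thus $h$ maps $(0,b_1]$ monotonically onto $[h(b_1),\infty)$. Since $k_1$ is positive for $b<b_1$ and vanishes at $b_1$, the number $h(b_1)$ is the largest zero of \eqref{k1}. The same argument applies to $[b_2,\infty)$. Theorem \ref{T2} is proved.

Finally let $M\to\infty$. We have $0<u_m,v_m\le Me^{-2mh}$. For $2h\ge M/2$, the function \eqref{k1} equals $2h/M-\log2+O(Me^{-M/2})$. So at its largest zero $q=2^{-M}(1+o(1))$. There $u_1=Mq+O(M^2q^2)$ and $v_1=(M-2)q+O(M^2q^2)$, and
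\[
b_1=\frac\kappa2\exp\Big(2\sum_{m\text{ odd}}\frac{v_m}m\Big)=\frac12-2q+O(M^2q^2).
\]
For $e^{h/2}\ge M/4$, the function \eqref{k2} equals $2Me^{-h/2}(1+O(1/M))-\pi$, and $b=(e^h/8M)(1+O(1/M))$. So $e^{h_2/2}=(2M/\pi)(1+O(1/M))$, and $b_2=M/2\pi^2+O(1)$. This proves \eqref{largeM}.

As a check, the formula of Theorem \ref{T2}(a) gives $F=Mb^2+2b^M+\cdots$, which is the beginning of the strong coupling series. Also, if one puts $M=2,3,4$ in the formula for $b$ and lets $h\to0$, one obtains $1/4$, $1/3$ and $\pi/8$, the known critical couplings of the short chains.

\section{Conclusion}

We have shown that Wilson's ${\rm U}(N)$ theory on a sphere with $M\ge5$ plaquettes has three phases at large $N$, separated by two third order transitions. The transition at $b_2$ is of Douglas-Kazakov type for every such $M$: it is where the density of highest weights ceases to saturate. The one at $b_1$ occurs while this density is still saturated, and tends exponentially fast in $M$ to the Gross-Witten-Wadia point. The intermediate phase is very narrow for $M=5,6$, which would make it hard to detect from series expansions.

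The same picture explains why this phase was not met in the chains solved earlier. If neither species is at the wall, then $f_\beta<0<f_\alpha$ in the gap between them. This says that $2C_\beta<-C_\alpha<\frac M2C_\beta$, which requires $M>4$.

Two questions are left open. We have not determined the eigenvalue density of a plaquette, in which we expect a gap to open at $b_1$. Nor have we treated the double scaling limits. With $\mathcal F_2$ the GUE Tracy-Widom distribution, the Coulomb gas suggests the scaling function $\mathcal F_2$ at $b_2$, as for the Brownian walkers of \cite{FMS}, and $\mathcal F_2^M$ at $b_1$, where each plaquette contributes its own copy of the gas $\nu$.

\appendix

\section{An integral formula for the character coefficients}

We prove Lemma \ref{Lexact}. We use the following standard formulas \cite[Chapter 10]{DLMF}:
\begin{gather}
zI_{\zeta\pm1}=zI_\zeta'\mp\zeta I_\zeta,\qquad I_\zeta'I_{-\zeta}-I_\zeta I_{-\zeta}'=\frac{2\sin\pi\zeta}{\pi z},\nonumber\\
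|I_{iy}(z)|^2=\frac2\pi\int_0^{\pi/2}I_0(2z\sin\varphi)\cosh\big(y(\pi-2\varphi)\big)\,d\varphi .\label{prod}
\end{gather}

For $z>0$ the function $I_\zeta(z)$ has no zeros in $\Re\zeta\ge0$. On the imaginary axis this follows from \eqref{prod}. If $\Re\zeta>0$ and $I_\zeta(z)=0$, multiply Bessel's equation by $\bar I_\zeta$ and integrate. This gives
\[
\int_0^zt\big(|I_\zeta'|^2+|I_\zeta|^2\big)dt+\zeta^2\int_0^z|I_\zeta|^2\frac{dt}t=0,
\]
so $\zeta^2<0$, a contradiction.

Define $R(\zeta)=zI_\zeta'(z)/I_\zeta(z)$ for $\Re\zeta\ge0$, and $R(\zeta)=R(-\zeta)$ for $\Re\zeta<0$. The power series of $I_\zeta$ shows that $R(\zeta)=O(1+|\zeta|)$. The Wronskian gives
\begin{equation}\label{jump}
R(iy+0)-R(iy-0)=\frac{2i\sinh\pi y}{\pi|I_{iy}(z)|^2}.
\end{equation}
Since $I_{-\ell}=I_\ell$, we have $zI_\ell'=R(\ell)I_\ell$ for every integer $\ell$.

The columns of \eqref{c} are the functions $\ell\mapsto I_{\ell+m}(z)$, $|m|\le n$, evaluated at the $\ell_i$. Induction with the three term recurrence shows that, for $m\ge1$,
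\[
I_{\ell\pm m}=z^{-1}(\mp2\ell/z)^{m-1}\big(R(\ell)\mp\ell\big)I_\ell
\]
modulo the span of $\ell^kI_\ell$, $k\le m-1$, and $\ell^kR(\ell)I_\ell$, $k\le m-2$. The change of basis is block triangular, and its $m$-th block has determinant $\pm2^{2m-1}z^{-2m}$. Therefore
\[
c_\lambda=2^{n^2}z^{-n(n+1)}\prod_iI_{\ell_i}(z)\,|\det\mathsf X|,
\]
where the $i$-th row of $\mathsf X$ is $(1,\ell_i,\dots,\ell_i^n,R(\ell_i),\dots,\ell_i^{n-1}R(\ell_i))$.

Let $P(\zeta)=\prod(\zeta-\ell_i)$. Multiply $\mathsf X$ on the left by the matrix $[\ell_i^j/P'(\ell_i)]$, with rows $0\le j\le2n$, whose determinant is $\pm1/\Delta(\ell)$. The sum $\sum_i\ell_i^k/P'(\ell_i)$ is $0$ for $k<2n$ and $1$ for $k=2n$. So the product is block triangular, and
\[
|\det\mathsf X|=|\Delta(\ell)|\,\big|\det[r_{j+k}]_{j,k=0}^{n-1}\big|,\qquad r_k=\sum_i\frac{\ell_i^k\,(R(\ell_i)-R(0))}{P'(\ell_i)} .
\]
For $k\le2n-2$, the function $\zeta^k(R(\zeta)-R(0))/P(\zeta)$ is bounded near the origin and is $O(|\zeta|^{-2})$ at infinity. Cauchy's theorem in the two half planes and \eqref{jump} give
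\[
r_k=-\frac i{\pi^2}\int_{\mathbb R}\frac{(iy)^k\sinh\pi y}{|I_{iy}(z)|^2P(iy)}\,dy .
\]
Heine's formula for a Hankel determinant and Weyl's formula $d_\lambda=|\Delta(\ell)|/\prod_{j<N}j!$ now give \eqref{exact}.

\section{The large $N$ limit}

We prove Proposition \ref{Pvar}.

\medskip\noindent{\bf Reduction to odd $N$.} A Haar matrix in ${\rm U}(N+1)$ can be written as $O(U\oplus1)$, where $U$ is Haar distributed in ${\rm U}(N)$ and $O$ is unitary with $O-1$ of rank at most one. Under this coupling the exponents in \eqref{Z} for $N$ and $N+1$ differ by $O(N)$. So $\log Z_{N+1,M}-\log Z_{N,M}=O(N)$, and we may take $N=2n+1$.

\medskip\noindent{\bf The maximizers.} For a continuous function $\phi$ on $\hat{\mathbb R}$ put
\[
\Lambda(\phi)=\max_\nu\Big(\iint\log[y,y']\,d\nu\,d\nu-\int\phi\,d\nu\Big).
\]
This is decreasing in $\phi$ and Lipschitz in the supremum norm. Let $\bar S(\mu)=\max_\nu S_b(\mu,\nu)$.

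The kernel of $P_\mu$ lies between $0$ and $\log|x|$, so $P_\mu\ge-2$. Also $\iint\log|x-x'|\,d\mu\,d\mu\le2\int\log(1+|x|)\,d\mu$, and $\eta(x)/|x|\to-\infty$. Hence $\bar S(\mu)\to-\infty$ as $\int\eta\,d\mu\to-\infty$.

The sets $\mathcal M_C=\{\mu:\rho\le1,\ \int\eta\,d\mu\ge-C\}$ are weakly compact. On them, the logarithmic energy and the map $\mu\mapsto P_\mu\in C(\hat{\mathbb R})$ are continuous, because densities and first moments are bounded. The term $\int\eta\,d\mu$ is upper semicontinuous. So the maximum of $S_b$ is attained.

These statements hold locally uniformly in $b$, and on $\mathcal M_C$ the functional is locally Lipschitz in $b$. So limit points of maximizers are maximizers, which gives weak continuity once uniqueness is known.

Replacing $\mu$ by its even part strictly increases $\iint\log|x-x'|\,d\mu\,d\mu$, unless $\mu$ is already even, and changes no other term. So a maximizing $\mu$ is even. The corresponding $\nu$ is unique, and hence even too. The compactness of $\supp\mu$, shown after \eqref{ELmu}, uses only these facts.

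\medskip\noindent{\bf Estimates for one representation.} Put $x_i=\ell_i/N$. Let $\mu_\lambda$ have density $1$ on the intervals of length $1/N$ centred at the $x_i$. From $\sum_\ell I_\ell(z)e^{t\ell}=e^{z\cosh t}$ we get
\[
I_{\ell_i}(z)\le e^{N\eta(x_i)} .
\]
For bounded $x_i$, Stirling's formula applied to the largest term of the series for $I_{\ell_i}$ gives equality up to a factor $N^{O(1)}$.

Use \eqref{prod}, the estimate $I_0(t)\asymp e^t/\sqrt{1+t}$, and $|\sinh t|\asymp e^{|t|}\min(1,|t|)$. Uniformly for real $y\neq0$, these give
\[
\frac{|\sinh\pi Ny|}{|I_{iNy}(z)|^2}=|y|\,e^{-NV(y)+O(\log N)} .
\]

For $\ell_i\ne0$, the quantity $\log|iy-x_i|$ differs from its average over the $i$-th interval by $O(1/|\ell_i|)$, uniformly in $y$. The average of $\log|iy-x|$ over the interval centred at $0$ is $\frac12\log(1+y^2)+O(\log N)$. Hence, uniformly in $y$ and $\lambda$,
\[
\frac{|y|}{\prod_i|iy-x_i|}\le(1+y^2)^{-n}\,e^{-NP_{\mu_\lambda}(y)+O(\log N)} ,
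\]
with equality when some $\ell_i$ is $0$.

Now rescale $y_j\to Ny_j$ in \eqref{exact}, bound the integrand by its modulus, and use $\log\prod_{j<N}j!=\frac12N^2\log N-\frac34N^2+O(N)$. We get
\begin{equation}\label{upper}
\log\frac{c_\lambda}{d_\lambda}\le-N^2\Big(\frac34+\frac{\log b}4\Big)+N\sum_i\eta(x_i)+\log Q_N(P_{\mu_\lambda}+V)+O(N\log N),
\end{equation}
where
\[
Q_N(\phi)=\int_{\mathbb R^n}\prod_{j<k}[y_j,y_k]^2\prod_{j=1}^ne^{-N\phi(y_j)}\frac{dy_j}{1+y_j^2}.
\]
Equality holds in \eqref{upper} if the set of the $x_i$ is symmetric and bounded uniformly in $N$.

The integral $Q_N$ is the partition function of a unitary one-matrix model. For each continuous $\phi$ it is known that $N^{-2}\log Q_N(\phi)\to\Lambda(\phi)$ \cite{HP}. Both sides are uniformly Lipschitz in $\phi$, so the convergence is uniform on compact subsets of $C(\hat{\mathbb R})$.

\medskip\noindent{\bf The sum over representations.} By \eqref{upper} and $P_\mu\ge-2$, the term of $\lambda$ in \eqref{Z} is at most
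\[
\exp\Big(O(N^2)+N\sum_i\big[M\eta(x_i)+2\log(1+|x_i|)\big]\Big).
\]
Since $\eta''$ is bounded, $N\sum_i\eta(x_i)=N^2\int\eta\,d\mu_\lambda+O(1)$. So for any $C'$, the terms with $\mu_\lambda\notin\mathcal M_C$ sum to at most $e^{-C'N^2}$ when $C$ is large.

The remaining terms have $\ell_i=O(N^2)$, so there are $e^{O(N\log N)}$ of them. For these terms
\[
\log d_\lambda^2=N^2\Big(\frac32+\iint\log|x-x'|\,d\mu_\lambda\,d\mu_\lambda\Big)+O(N\log N).
\]
Each is therefore at most $\exp(N^2\bar S(\mu_\lambda)+o(N^2))$, uniformly. This proves $\limsup N^{-2}\log Z_{N,M}\le\max S_b$.

For the lower bound take a maximizing $\mu$, which is even and compactly supported. Let $\xi_k$ be the least positive number with $\mu([0,\xi_k])=k/N$, for $1\le k\le n$. Since $\rho\le1$, the integers $0,\pm\lfloor N\xi_k\rfloor$ are distinct. They define a symmetric $\lambda$ with $\mu_\lambda\to\mu$, and its term in \eqref{Z} is $\exp(N^2\bar S(\mu)+o(N^2))$. All terms are nonnegative, so $F=\max S_b$.

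If the maximizer is unique, then on $\mathcal M_C$, outside any neighbourhood of $\mu$, the function $\bar S$ stays below its maximum by a fixed amount. The upper bound then shows that the corresponding $\lambda$ have exponentially small probability. This completes the proof.

\end{document}
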